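\documentclass[a4paper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,url}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\X}{\ensuremath{\mathcal{X}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\trs}[1]{\mathrm{tr}[#1]}
\newcommand{\refeqn}[1]{(\ref{eqn:#1})}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\title{\LARGE \bf Safe Switching between Almost Globally Stable Flight Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
A necessary and sufficient condition is given for almost global stability to survive slow switching and small smooth uncertainties. It applies to any finite family of smooth, time-invariant flight modes, each having a proper Lyapunov function, a compact set of equilibria, and an exponentially stable target. Exactly one of two things happens. Either the volume of the initial states in a compact set that still miss a target decays exponentially in time, uniformly over all sufficiently slow flight plans, or arbitrarily slow switching and arbitrarily small uncertainties can create a stable periodic motion that misses a target. The first case holds if the equilibria are hyperbolic, each mode has one sink, and all stable and unstable manifolds are transverse. The second case occurs for geometric PID attitude control on \SO. For every inertia matrix, two almost globally stable tunings with the same command make half-turn attitudes attract an open set of states, when they alternate at any sufficiently long fixed interval and share the integral moment. For a cascade tuning with a small attitude gain, switching among finitely many fixed commands is safe if and only if no two of them differ by a half turn.
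\end{abstract}

\section{INTRODUCTION}

Aggressive maneuvers of an unmanned aerial vehicle (UAV) are usually assembled from a few flight modes, each with its own controller. The transitions can be certified by computing reachable sets~\cite{Gil11}, or by placing the goal of each controller in the basin of the next one~\cite{Bur99}. Dwell time theorems serve the same purpose for stable modes with one equilibrium~\cite{Mor96,Lib03}, with several equilibria~\cite{AlpBas10,VeePou19}, or with several output sets~\cite{Miz25}. However, these results concern states on which the modes converge uniformly. On the rotation group, such states cannot fill the state space of a continuous controller~\cite{BhaBer00}.

Geometric controllers offer almost global stability instead~\cite{LeeLeo10,WelKum24}. Goodarzi, Lee, and Lee~\cite{GooLee13} added a new integral term to them. They argued that their flight modes can be switched safely without a reachability analysis, because each region of attraction omits only a negligible set. This inference needs a proof. A trajectory can linger near the omitted set for an arbitrarily long time, and the next mode may return it there. No dwell time prevents this for all initial states, so the question is whether it happens on a set of positive volume.

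Several partial answers are known. Karabacak, K{\i}v{\i}lc{\i}m, and Wisniewski~\cite{Kar20} give sufficient dwell time conditions for modes with a common equilibrium. They require mutually comparable Lyapunov densities in the sense of Rantzer~\cite{Ran01}. Angeli and Praly~\cite{AngPra11} prove robustness to small disturbances for a single mode whose undesired equilibria are isolated and exponentially unstable. Cascades of almost globally stable systems are treated in~\cite{WelKva23}. We are not aware of a necessary and sufficient condition for switching, or of a dwell time theorem that covers generic almost globally stable modes.

This paper provides both, for finitely many smooth, time-invariant modes that have Lyapunov functions. The results are as follows: (i) under slow switching and small smooth uncertainties, a stable periodic motion is the only obstruction to almost global safety, and in its absence the failing volume decays exponentially, (ii) the obstruction is excluded by a transversality test on trajectories with at most one switch, which Morse--Smale modes pass after arbitrarily small changes of coordinates, (iii) the obstruction occurs for two tunings of the attitude controller of~\cite{GooLee13}, so the above inference is false in general, and (iv) for a cascade tuning of that controller with a small attitude gain, half turns are the only obstruction to switching among fixed commands.

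The proofs adapt several ideas from smooth dynamics. The subdivision of curves is due to Yomdin~\cite{Yom87}, and its use to bound integrals of derivatives is related to~\cite{Koz98}. That a robust absence of sinks forces periodic orbits to expand goes back to Franks and Ma\~n\'e~\cite{Fra71,Man82}. The test by bounded solutions follows~\cite{SacSel74,Man77}, and the creation of sinks at tangencies is the mechanism of~\cite{GavShi72,New74}. It is also known that switching can stabilize unstable linear systems~\cite{Lib03}.

\section{SWITCHED DYNAMICS MODEL}

The state of the vehicle and its controller evolves on a smooth manifold $\X$ without boundary, embedded as a closed subset of $\Re^D$. Distances and the volume $\vol$ are induced from $\Re^D$. A \textit{flight mode} is a closed loop vector field, given by a $C^\infty$ map $X_i:\Re^D\to\Re^D$ that is tangent to $\X$. Its flow on $\X$ is denoted by $\Phi_i^t$. There are $N$ modes, and the following is assumed in Sections \ref{sec:safe} and \ref{sec:test}.

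\begin{assm}\label{as:1}
For each $i$, the set $E_i\subset\X$ of equilibria of $X_i$ is compact, and it contains an exponentially stable point $p_i$, called the \textit{target}. There is a continuous function $V_i:\X\to\Re$ with compact sublevel sets that strictly decreases along every nonconstant solution.
\end{assm}

By the invariance principle, every solution of mode $i$ approaches $E_i$. A solution that is bounded in backward time also approaches $E_i$ in that direction. The undesired equilibria may be degenerate, and they need not be isolated. The basin of $p_i$ is denoted by $\mathcal B_i$. The mode is \textit{almost globally stable} if $\mathcal B_i$ has full measure. The targets are \textit{compatible} if $p_i\in\mathcal B_j$ for all $i,j$.

A \textit{flight plan} consists of times $0=t_0<t_1<\cdots$ and modes $i_0,i_1,\ldots$, where a mode may be repeated. Let $\sigma(t)=i_k$ on $[t_k,t_{k+1})$, and call this interval the $k$-th \textit{maneuver}. The equation of motion is
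\begin{align}
\dot x = X_{\sigma(t)}(x)+\Delta(t,x).\label{eqn:sys}
\end{align}
The uncertainty $\Delta$ is tangent to $\X$, smooth in $x$, and piecewise continuous in $t$ together with its $x$-derivatives. It may act on every component of the state. Let $\|\Delta\|_r$ be the supremum of the norms of its $x$-derivatives of orders $0,\ldots,r$, where $r\geq1$. The pair $(\sigma,\Delta)$ is \textit{$(\tau,\delta,r)$-admissible} if
\begin{align}
t_{k+1}-t_k\geq\tau\ \text{ for all } k,\qquad \|\Delta\|_r\leq\delta .
\end{align}
It is \textit{periodic} if the modes, their durations, and $\Delta$ all repeat after some time $t_n$.

\section{SAFETY UNDER SLOW SWITCHING}\label{sec:safe}

\subsection{Missed Maneuvers}

For a tolerance $\epsilon>0$, a solution \textit{misses} the $k$-th maneuver if $\|x(t_{k+1})-p_{i_k}\|\geq\epsilon$, or if it ceases to exist by that time. For a compact set $K\subset\X$, let $\mathcal F_t$ be the set of initial states in $K$ whose solution misses some maneuver that ends at or after time $t$.

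\begin{defn}\label{def:safe}
The modes are \textit{safe} if, for every compact $K$ and every $\epsilon>0$, there are $\tau,\delta>0$ and $r$ such that, for every admissible pair, almost every solution starting in $K$ misses only finitely many maneuvers. They are \textit{exponentially safe with rate $\gamma>0$} if, for every $K$ and $\epsilon$, there are $\tau,\delta,r,C$ such that
\begin{align}
\vol(\mathcal F_t)\leq Ce^{-\gamma t}\label{eqn:tail}
\end{align}
for every admissible pair and every $t\geq0$.
\end{defn}

\begin{defn}\label{def:trap}
The modes are \textit{trapping} if there are a compact set $K$ and $\epsilon>0$ with the following property. For every $\tau,\delta,r$, some admissible periodic pair has a periodic solution that starts in $K$, misses a maneuver, and has all of its Floquet multipliers in the open unit disk.
\end{defn}

\subsection{A Necessary and Sufficient Condition}

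\begin{prop}{(Dichotomy for Slow Switching)}\label{prop:main}
Under Assumption \ref{as:1}, the following are equivalent:
\begin{itemize}
\item[(i)] the modes are safe,
\item[(ii)] the modes are not trapping,
\item[(iii)] the modes are exponentially safe with some rate $\gamma>0$.
\end{itemize}
When they hold, every mode is almost globally stable and the targets are compatible.
\end{prop}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

The main content is that (ii) implies (iii). A flight plan is an arbitrary aperiodic signal, and the states that keep missing their targets might form a strange attractor or a Cantor set of positive volume. Proposition \ref{prop:main} shows that such failures need not be examined separately. If any failure of positive volume persists for all dwell times and all uncertainty levels, then a stable periodic one does. Otherwise, for an initial state with a bounded density on $K$, the probability of any miss after time $t$ is exponentially small, uniformly over flight plans.

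The reason is as follows. If no stable periodic trap can be created, then a solution that avoids the targets for a long time must amplify some perturbation exponentially. On the other hand, the image of a curve under a single mode can be covered by subexponentially many short smooth arcs, and slow switching almost preserves this property. So large amplification is possible only on a set of small volume.

\section{TRANSVERSALITY TEST}\label{sec:test}

We now give a condition that involves at most one switch and no uncertainty. A \textit{connection} is a bounded solution $x:\Re\to\X$ that follows $X_i$ for $t<0$ and $X_j$ for $t>0$, and that does not converge to $p_j$. The case $i=j$ is included. An \textit{adjoint solution} along $x$ is a tangent vector $\xi(t)$ such that $\xi(t)\cdot v(t)$ is constant for every solution $v$ of the variational equation.

\begin{prop}{(One-Switch Test)}\label{prop:test}
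Suppose that the targets are compatible, and that there is $\alpha>0$ such that
\begin{itemize}
\item[(a)] the linearization of $X_i$ at each point of $E_i\setminus\{p_i\}$ has an eigenvalue with real part greater than $\alpha$,
\item[(b)] along no connection is there a nonzero adjoint solution for which $e^{\alpha t}\xi(t)$ is bounded on $\Re$.
\end{itemize}
Then the modes are exponentially safe with every rate $\gamma<\alpha$.
\end{prop}
\begin{proof} See Appendix \ref{app:test}. \end{proof}

For hyperbolic equilibria, this becomes a geometric condition. Let $W^u_i(a)$ and $W^s_i(a)$ be the unstable and stable manifolds of $a\in E_i$. A \textit{closed chain} is a finite cyclic sequence of connections, each of which begins at the equilibrium, and in the mode, where its predecessor ends.

\begin{prop}{(Hyperbolic Flight Modes)}\label{prop:hyp}
Suppose that all equilibria are hyperbolic, and that $p_i$ is the only sink of $X_i$.
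\begin{itemize}
\item[(i)] If $W^u_i(a)$ is transverse to $W^s_j(b)$ for all $i,j$, $a\in E_i$, and $b\in E_j$, then the modes are exponentially safe. Any rate below the smallest positive real part of an eigenvalue at an equilibrium is allowed.
\item[(ii)] Suppose that this transversality holds for $i=j$, that is, each mode is Morse--Smale. Then there is a smooth finite-dimensional family of compactly supported diffeomorphisms $h_u$, with $h_0$ the identity, such that the modes $(h_{u_i})_*X_i$ satisfy (i) for almost all small $(u_1,\ldots,u_N)$.
\item[(iii)] Suppose that a closed chain contains a connection from $a$ to $b$ along which $W^u_i(a)$ is not transverse to $W^s_j(b)$. Suppose that $a$ and $b$ each have exactly one unstable eigenvalue, $\lambda_a$ and $\lambda_b$, and let $-\mu_a,-\mu_b$ be the largest real parts of their other eigenvalues. If $\lambda_a\lambda_b<\mu_a\mu_b$, then the modes are trapping.
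\end{itemize}
\end{prop}
\begin{proof} See Appendix \ref{app:hyp}. \end{proof}

Parts (i) and (ii) are a dwell time theorem for generic Morse--Smale modes, and no density has to be found. Part (iii) shows that the test can be exact. For example, consider modes on a surface that have negative divergence, and whose only undesired equilibrium is one common saddle. Each connection that leaves the saddle is closed into a chain by a constant connection, and $\lambda_a<\mu_a$ in every mode. For such modes, transversality is necessary and sufficient for safety.

\section{ATTITUDE CONTROLLED FLIGHT MODES}

\subsection{Geometric PID Controller}

Consider the attitude dynamics
\begin{align}
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R,
\end{align}
where $R\in\SO$, $\Omega\in\Re^3$, and $\hat xy=x\times y$. The inertia matrix $J$ has the largest eigenvalue $\lambda_M$, and the moment $\Delta_R$ is unknown and constant. For a fixed command $R_d$, let
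\begin{align*}
\Psi(R,R_d)=\tfrac12\trs{I-R_d^TR},\quad \hat e_R=\tfrac12(R_d^TR-R^TR_d).
\end{align*}
The value $\Psi=2$ is attained when $R$ and $R_d$ differ by a half turn. The controller of~\cite{GooLee13} is
\begin{align}
M=-k_Re_R-k_\Omega\Omega-M_I,\quad \dot M_I=k_I(\Omega+ce_R),\label{eqn:pid}
\end{align}
with positive gains $k_R,k_\Omega,k_I,c$. The integral moment $M_I$ is kept continuous at a switch, as is usual for a bumpless transfer. With $z=M_I-\Delta_R$, each command and tuning defines a mode on $\SO\times\Re^6$, whose target is $(R,\Omega,z)=(R_d,0,0)$. We require\footnote{This is positive definiteness of the matrix $W_2$ of~\cite{GooLee13} for a fixed command. The corresponding bound printed there lacks the factor $k_R$ on the right. The gains of Section \ref{sec:ex} also satisfy the printed bounds.}
\begin{align}
c\,(8k_R\lambda_M+k_\Omega^2)<4k_Rk_\Omega.\label{eqn:gain}
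\end{align}

\begin{prop}{(Single Attitude Mode)}\label{prop:one}
A mode \refeqn{pid} with \refeqn{gain} satisfies Assumption \ref{as:1}. Taken alone, it is exponentially safe, and in particular it is almost globally stable.
\end{prop}
\begin{proof} See Appendix \ref{app:one}. \end{proof}

Almost global stability of this mode is stated in~\cite{GooLee13}. The addition here is robustness to small time-varying and state-dependent uncertainties. It does not follow from~\cite{AngPra11}, since the half-turn equilibria are not isolated.

\subsection{Switching between Tunings}

\begin{prop}{(Failure at Every Dwell Time)}\label{prop:bad}
For every inertia matrix $J$, every unit principal axis $s$, and every command $R_d$, there are two tunings satisfying \refeqn{gain} with the following property. Let them alternate at a fixed interval $T$, with $\Delta=0$. For every sufficiently large $T$, all solutions starting in some neighborhood of $(R_d\exp(\pi\hat s),0,0)$ converge to rest at attitudes that differ from $R_d$ by a half turn.
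\end{prop}
\begin{proof} See Appendix \ref{app:bad}. \end{proof}

The two modes have the same target, and each is robustly almost globally stable. Nevertheless, no dwell time makes them safe. If $s$ is the roll axis and $R_d=I$, the vehicle comes to rest upside down. The attracted neighborhood depends on $T$, and it may be very small.

\subsection{Switching between Commands}

When $k_R=ck_\Omega$, the controller \refeqn{pid} is a PI loop for the angular velocity with the command $-ce_R$. We refer to this as a \textit{cascade tuning}.

\begin{prop}{(Concatenation of Fixed Commands)}\label{prop:cmd}
Let $J,k_\Omega,k_I$ be given. There is $c_0>0$ such that the following holds for $0<c<c_0$ and $k_R=ck_\Omega$. The modes with commands $R_1,\ldots,R_N$ are safe, and hence exponentially safe, if and only if $\Psi(R_i,R_j)<2$ for all $i,j$.
\end{prop}
\begin{proof} See Appendix \ref{app:cmd}. \end{proof}

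In this regime, one trace for each pair of commands decides whether a safe dwell time exists. Some restriction on the commands is unavoidable. If the basin of one mode contained $(R,0,0)$ for all $R$, its flow would contract $\SO$ to a point, which is impossible~\cite{BhaBer00}.

The position controlled mode of~\cite{GooLee13} is not covered by these results, as it is undefined where the commanded thrust vanishes. Time-varying commands are also not covered. The dwell times above depend on $K$ and $\epsilon$, and they are not computed explicitly.

\section{NUMERICAL EXAMPLE}\label{sec:ex}

Consider the vehicle of~\cite{GooLee13}, for which $J=\mathrm{diag}[0.43,0.43,1.02]\times10^{-2}\,\mathrm{kg\,m^2}$, and let $R_d=I$. The construction of Appendix \ref{app:bad} gives the following tunings in SI units, both of which satisfy \refeqn{gain}.
\begin{center}
\begin{tabular}{c|cccc}
mode & $k_R$ & $k_\Omega$ & $k_I$ & $c$\\\hline
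1 & 0.0989 & 0.0172 & 0.1032 & 0.25\\
2 & 0.0473 & 0.0172 & 0.0516 & 0.50
\end{tabular}
\end{center}
At the inverted attitude $\exp(\pi\hat e_1)$, the roll dynamics of each mode has the poles $1,-2,-3$. Let $q=e^{-T}$. From \refeqn{pair}, the trace of the roll monodromy matrix is
\begin{align*}
g(q)=8q-6q^2-15q^4+24q^5-8q^6,
\end{align*}
and its characteristic polynomial is
\begin{align*}
m^3-g(q)\,m^2+q^8g(1/q)\,m-q^8 .
\end{align*}
For $T\geq3$, the absolute values of the last three coefficients sum to less than $1/2$, so all roots lie in the open unit disk.

In energy coordinates, the pitch and yaw rate loops have the matrix $\left[\begin{smallmatrix}-2\nu&-\omega\\\omega&0\end{smallmatrix}\right]$ with $\nu>0.8$ and $\nu/\omega<0.6$. The form $y_1^2+y_2^2+2(\nu/\omega)y_1y_2$ decays at the rate $2\nu$, so each maneuver has gain at most $2e^{-0.8T}$. The changes of coordinates contribute a factor $\sqrt2$ per period, and $4\sqrt2e^{-1.6T}<1$.

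Therefore the conclusion of Proposition \ref{prop:bad} holds for every $T\geq3\,\mathrm{s}$. The roll multipliers tend to zero as $T\to\infty$. Thus, slower switching makes each cycle contract more strongly toward the inverted attitudes.

\appendix

\subsection{Preliminaries}\label{app:pre}

A long maneuver can be split into maneuvers of the same mode, and this only enlarges $\mathcal F_t$. So, when proving safety, we assume that all durations lie in $[\tau,2\tau]$. A statement holds \textit{for slow switching} if it holds for all such admissible pairs, whenever $\tau$ is large enough and $\delta\leq1$ is small enough depending on $\tau$. Constants denoted by $C$ may depend on $\tau$, but not on the pair or on the solution. Let $F_{a,b}$ be the solution map of \refeqn{sys} from $t_a$ to $t_b$, and let $F_k=F_{0,k}$. Derivatives of these maps act on tangent spaces of $\X$.

\paragraph{Compact Sets}
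Let $K_0$ be the union of the sets $\{V_i\leq1+\max_{E_i}V_i\}$, and let $K_1$ be a compact neighborhood of $K_0$. For each $i$, choose a sublevel set of $V_i$ that contains $K_1$, and let $K_2$ be a compact neighborhood of their union. By compactness, $\Phi_i^t$ maps any given compact set into $\{V_i<1+\max_{E_i}V_i\}$ for all large $t$.

Hence, for slow switching, each maneuver maps $K\cup K_1$ into $K_0$, and solutions starting in $K_1$ stay in $K_2$. Choose $L$ such that $L\geq1+\|DX_i\|$ on the unit neighborhood of $K_2$. There, the linearized flow of \refeqn{sys} over a time $t$ and its inverse have norms at most $e^{Lt}$. These sets and $L$ do not depend on $\tau$.

\paragraph{Capture}
Suppose that the targets are compatible. Let $U$ be the union of the open $\epsilon_0$-balls about them, where $\epsilon_0$ is so small that the closure of $U$ lies in every $\mathcal B_j$. Each mode attracts this compact set uniformly. So, for slow switching, $x(t_k)\in U$ implies that the $k$-th maneuver is not missed and that $x(t_{k+1})\in U$. A solution is \textit{free up to $t_n$} if $x(t_k)\notin U$ for $0\leq k\leq n$.

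\paragraph{Local Uncertainties}
Let $P(x)$ be the orthogonal projection onto $T_x\X$, extended smoothly to $\Re^D$. Let $\chi$ be a smooth cutoff that equals one near the origin and is supported in the unit ball. For a curve $y(t)$ in $\X$ near $K_2$, a tangent vector $v(t)$, and a linear map $B(t)$ of $T_{y(t)}\X$, define
\begin{align}
\Delta(t,x)=\chi(x-y)P(x)\{v+BP(y)(x-y)\}.\label{eqn:bump}
\end{align}
Its norm $\|\Delta\|_r$ is bounded by a fixed multiple of $\sup(\|v\|+\|B\|)$. Its value at $y$ is $v$. If $v=0$, it adds $B$ to the variational equation along $y$.

In particular, a solution $x(t)$ on a unit time interval can be steered to a new endpoint in $\X$ that is displaced by a small vector $d$. Take $y(t)=\Pi(x(t)+\phi(t)d)$, where $\Pi$ is the nearest point projection onto $\X$ and $\phi$ increases linearly from zero to one. The residual of $y$ in \refeqn{sys} is $O(\|d\|)$, and it is supplied by \refeqn{bump} with $B=0$. A starting point is moved in the same way.

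\subsection{Volume Estimates}\label{app:vol}

\begin{lem}\label{lem:int}
For every $\theta>0$ there is $r$ such that, for slow switching,
\begin{align}
\int_{K_0}\|DF_k\|\,d\vol\leq Ce^{\theta t_k}\quad\text{for all }k.\label{eqn:int}
\end{align}
\end{lem}

\begin{proof}
Call a $C^r$ curve $[0,1]\to\X$ a \textit{$\rho$-arc} if its derivatives of orders $1,\ldots,r$ are bounded by $\rho$. A restriction of a curve to a subinterval is always reparametrized affinely by $[0,1]$.

\textit{Step 1.} Suppose that $\|h^{(r)}\|\leq\rho$ on $[0,1]$, and let $y\in\Re^D$. The Taylor polynomial $Q$ of degree $r-1$ satisfies $\|h-Q\|\leq\rho$. So $\{\|h-y\|\leq\rho\}$ lies in $\{\|Q-y\|^2\leq4\rho^2\}$, which is a union of at most $r$ intervals. The restriction of $h$ to each of them is within $3\rho$ of $y$, and its $r$-th derivative is bounded by $\rho$. By the Landau--Kolmogorov inequality, its other derivatives are bounded by $\rho$ times a constant depending only on $r$. After a further subdivision, $\{\|h-y\|\leq\rho\}$ is covered by at most $b_r$ intervals on which $h$ is a $\rho$-arc, where $b_r\geq1$ depends only on $r$.

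\textit{Step 2.} Choose $r$ with $L/r\leq\theta/4$, and then $T_*>0$ with $3b_r\leq e^{\theta T_*/4}$. Let $f$ be a solution map of \refeqn{sys} over a time $s\in[T_*,2T_*]$, composed with $\Pi$. At points whose solutions stay in $K_2$, we have $\|Df\|\leq e^{Ls}$, and the derivatives of orders $2,\ldots,r$ are bounded in terms of $r$ and $T_*$. For a $\rho$-arc $h$ made of such points, the chain rule gives
\begin{align*}
\|(f\circ h)^{(r)}\|\leq e^{Ls}\rho+O(\rho^2)\leq2e^{Ls}\rho,
\end{align*}
if $\rho$ is small. Fix such a $\rho$, which does not depend on $\tau$.

Cut $[0,1]$ into $\lceil(2e^{Ls})^{1/r}\rceil\leq3e^{Ls/r}$ equal parts, and apply Step 1 to each. For any $y$, the set $\{\|f\circ h-y\|\leq\rho\}$ is then covered by at most $e^{\theta s/2}$ intervals on which $f\circ h$ is a $\rho$-arc.

\textit{Step 3.} Consider $\Phi_i^1$ on a sublevel set of $V_i$ containing $K_1$. The function $V_i-V_i\circ\Phi_i^1$ has zero integral for every invariant probability measure. So each such measure is supported on $E_i$, where the map is the identity. By the variational principle~\cite{Wal82}, the topological entropy is zero. Hence there is $C_0$ such that, for each $T$, at most $C_0e^{\theta T/4}$ reference solutions of mode $i$ suffice to approximate every solution from $K_1$ within $\rho/2$ on $[0,T]$. For slow switching, they approximate the solutions of \refeqn{sys} within $\rho$ during a maneuver of duration $T$.

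Split this maneuver into steps with lengths in $[T_*,2T_*]$. For each reference solution, apply Step 2 successively, with $y$ on that solution. It follows that the parameter interval of any $\rho$-arc in $K_1$ is covered by at most
\begin{align*}
C_0e^{\theta T/4}e^{\theta T/2}\leq e^{\theta T}
\end{align*}
intervals, on which the image curve is a $\rho$-arc in $K_0$. The last inequality holds for large $\tau$.

\textit{Step 4.} By induction over maneuvers, $F_k\circ h$ has length at most $\rho e^{\theta t_k}$ for every $\rho$-arc $h$ in $K_1$. Cover $K_0$ by finitely many coordinate cubes in $K_1$ whose coordinate segments are $\rho$-arcs. On each cube, $\|DF_k\|$ is bounded by a constant times the sum of the norms of the partial derivatives of $F_k$. Integrating each of them first along its own coordinate yields \refeqn{int}.
\end{proof}

\begin{lem}\label{lem:esc}
Suppose that the targets are compatible. Suppose that there are $\lambda>0$ and $r$ such that, for slow switching, every solution that starts in $K_0$ and is free up to $t_n$ satisfies
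\begin{align}
\max_{0\leq k\leq n}\|DF_k(x(0))\|\geq C^{-1}e^{\lambda t_n}.\label{eqn:grow}
\end{align}
Then the modes are exponentially safe with every rate $\gamma<\lambda$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:int} with $\theta=\lambda-\gamma$, and use the larger of the two values of $r$. By Markov's inequality, the states in $K_0$ that are free up to $t_n$ have volume at most
\begin{align*}
Ce^{-\lambda t_n}\sum_{k\leq n}e^{\theta t_k}\leq Ce^{-\gamma t_n}.
\end{align*}
The first maneuver maps $K$ injectively into $K_0$, with a Jacobian bounded below by $C^{-1}$. Applying the estimate to the pair that starts at $t_1$ gives the same bound for $K$. A solution that misses a maneuver ending at or after $t$ is free up to the start of that maneuver, which is at least $t-2\tau$. This yields \refeqn{tail}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

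Clearly (iii) implies (i). A periodic solution as in Definition \ref{def:trap} attracts an open set, whose solutions miss infinitely many maneuvers with the tolerance $\epsilon/2$. So (i) implies (ii). We now assume (ii), and at first we also assume that the targets are compatible.

\setcounter{paragraph}{0}
\paragraph{Nearly Closed Segments}
By (ii), there are $\tau_0\geq1$, $\delta_0\leq1$, and $r_0$ for which no periodic solution of Definition \ref{def:trap} exists with the set $K_0$ and the tolerance $\epsilon_0$. Consider slow switching with $\tau\geq\tau_0$, $\delta\leq\delta_0/3$, and $r=r_0$. We claim that there are $\beta,\eta>0$, independent of $\tau$, with the following property. If a solution from $K_0$ is free up to $t_n$, $a\leq b\leq n$, and $\|x(t_a)-x(t_b)\|<\eta$, then
\begin{align}
\|DF_{a,b}(x(t_a))\|\geq e^{\beta(t_b-t_a)-2L}.\label{eqn:loop}
\end{align}

This is trivial for $a=b$. Otherwise, steer the solution during $[t_b-1,t_b]$ so that it ends at $x(t_a)$, and call the resulting closed curve $y$. For small $\eta$, this adds an uncertainty of norm at most $\delta_0/3$. Add also \refeqn{bump} along $y$ on $[t_a,t_b]$, with $v=0$ and $B=-\beta I$. For small $\beta$, this has norm at most $\delta_0/3$. Repeating the interval $[t_a,t_b]$ gives a $(\tau_0,\delta_0,r_0)$-admissible periodic pair, with the periodic solution $y$.

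This solution starts in $K_0$, and it misses its last maneuver because $x(t_a)\notin U$. The second added term multiplies its linearized flow by $e^{-\beta(t_b-t_a)}$, and the first one changes only the last unit of time. So its monodromy matrix has norm at most
\begin{align*}
e^{2L}e^{-\beta(t_b-t_a)}\|DF_{a,b}(x(t_a))\|.
\end{align*}
By the choice of $\tau_0,\delta_0,r_0$, this cannot be less than one, which proves \refeqn{loop}.

\paragraph{Arbitrary Segments}
Partition $K_0$ into $m$ sets of diameter less than $\eta$. Let $a_1=0$. Given $a_j\leq n$, let $b_j$ be the last index not exceeding $n$ such that $x(t_{b_j})$ lies in the same set as $x(t_{a_j})$, and let $a_{j+1}=b_j+1$. Each set is used at most once, so $b_j=n$ for some $j\leq m$.

Let $G=\max_{k\leq n}\log\|DF_k(x(0))\|\geq0$. Since $DF_{a,b}=DF_b(DF_a)^{-1}$, inequality \refeqn{loop} gives
\begin{align*}
\beta(t_{b_j}-t_{a_j})\leq G+Lt_{a_j}+2L .
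\end{align*}
We also have $t_{a_{j+1}}\leq t_{b_j}+2\tau$. Iterating these at most $m$ times,
\begin{align*}
t_n\leq\frac{(1+L/\beta)^m-1}{L}\,(G+2L+2\beta\tau).
\end{align*}
This is \refeqn{grow} with $\lambda=L/\{(1+L/\beta)^m-1\}$, which does not depend on $\tau$. Lemma \ref{lem:esc} yields (iii).

\paragraph{Compatibility}
It remains to deduce compatibility from (ii). Each single mode is not trapping, and its target is trivially compatible. So it is safe by the above. Taking $\Delta=0$ and a small $\epsilon$ shows that $\mathcal B_i$ has full measure.

Suppose that $p_i\notin\mathcal B_j$, and choose $\epsilon$ such that $\mathcal B_j$ contains the $2\epsilon$-ball about $p_j$. Let $\tau\geq1$, $\delta$, $r$ be arbitrary. The point $\Phi_j^\tau(p_i)$ lies outside $\mathcal B_j$, and $\mathcal B_i$ is dense. So an admissible steering gives a maneuver of mode $j$ whose solution map $f$ satisfies $f(p_i)\in\mathcal B_i$ and $\|f(p_i)-p_j\|>\epsilon$.

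As $T\to\infty$, the map $\Phi_i^T\circ f$ converges in $C^1$ to the constant $p_i$ on a small ball about $p_i$. For large $T$, it therefore has an exponentially stable fixed point, arbitrarily close to $p_i$. The corresponding periodic solution misses the maneuver of mode $j$. This contradicts (ii).

\subsection{Proof of Proposition \ref{prop:test}}\label{app:test}

We verify \refeqn{grow} with $\lambda=\alpha$. Using a quadratic Lyapunov function at $p_i$, choose an open neighborhood $O_i\subset U$ of $p_i$ that is forward invariant in mode $i$ for all small uncertainties. A solution that is free up to $t_n$ satisfies $x(t)\notin O_{\sigma(t)}$ for $0\leq t<t_n$. For a nonzero adjoint solution along it, let $w(t)=e^{\alpha t}\|\xi(t)\|$.

\setcounter{paragraph}{0}
\paragraph{A Finite Time Inequality}
There is $\ell>0$, independent of $\tau$, such that for slow switching
\begin{align}
\max_{|s-t|\leq\ell}w(s)>2w(t)\quad\text{if }[t-\ell,t+\ell]\subset[0,t_n].\label{eqn:window}
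\end{align}
Otherwise, there are counterexamples in $K_2$ with $\ell,\tau\to\infty$ and $\delta\to0$. Shift them so that $t=0$, and normalize $w(0)=1$. A subsequence converges locally uniformly to a bounded solution with $\Delta=0$ and at most one switch. The limit avoids $O_{\sigma(t)}$, so it is a connection up to a time shift. The adjoint solutions converge to a nonzero one with $w\leq2$ on $\Re$. This contradicts (b).

\paragraph{A Starting Time}
Call $t$ a \textit{record} if $t+\ell\leq t_n$ and $w(t)\geq w(s)$ for all $s\in[t,t+\ell]$. We show that some adjoint solution has a record in the last maneuver.

By (a), at each $a\in E_i\setminus\{p_i\}$ there is an adjoint solution with $w(t)\to0$. So there is $\ell_a$ such that $w<w(0)$ on $[\ell_a,\ell_a+\ell]$. This strict inequality persists for solutions that start near $a$ under small uncertainties. The maximum of $w$ on $[0,\ell_a+\ell]$ is then attained in $[0,\ell_a]$, at a record. Since $E_i\setminus\{p_i\}$ is compact, finitely many such neighborhoods cover it.

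Every solution of mode $i$ from $K_0$ enters $O_i$ or one of these neighborhoods within a time independent of $\tau$, also under small uncertainties. A free solution cannot enter $O_i$. So, for slow switching, there is a record $t^*\in[t_{n-1},t_n]$.

\paragraph{Backward Growth}
Let $t\geq\ell$ be a record, and let $t'$ maximize $w$ on $[t-\ell,t]$. By \refeqn{window}, $w(t')>2w(t)$. It follows that $t'$ is again a record. As $w$ is bounded on $[0,t_n]$, finitely many repetitions starting from $t^*$ lead to a record $t''<\ell$ with $w(t'')\geq w(t^*)$.

The transpose of the linearized flow from $t''$ to $t^*$ maps $\xi(t^*)$ to $\xi(t'')$. So this flow has norm at least $e^{\alpha(t^*-t'')}$, and
\begin{align*}
\|DF_n(x(0))\|\geq e^{\alpha t_n-(\alpha+L)(2\tau+\ell)}.
\end{align*}
Lemma \ref{lem:esc} completes the proof.

\subsection{Proof of Proposition \ref{prop:hyp}}\label{app:hyp}

(i) The point $p_i$ lies in some $W^s_j(b)$. As $W^u_i(p_i)=\{p_i\}$, transversality forces $b$ to be a sink, so $b=p_j$. Hence the targets are compatible. Let $\alpha>0$ be smaller than every positive real part of an eigenvalue at an equilibrium. Then (a) of Proposition \ref{prop:test} holds.

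Each $E_i$ is finite, so a connection satisfies $x(0)\in W^u_i(a)\cap W^s_j(b)$ for some $a,b$. Suppose that $e^{\alpha t}\xi(t)$ is bounded. A variation $v$ tangent to $W^s_j(b)$ decays as $t\to\infty$, and a variation tangent to $W^u_i(a)$ decays faster than $e^{\alpha t}$ as $t\to-\infty$. In both cases, the constant $\xi\cdot v$ is zero. By transversality, $\xi=0$. This verifies (b).

(ii) All unstable manifolds lie in $K_0$. Choose finitely many compactly supported vector fields that span $T\X$ on $K_1$, and let $h_u$ be the composition of their flows for times given by the components of $u$. For small $u$ and $x\in K_0$, the map $u\mapsto h_u(x)$ is a submersion.

Let $i\neq j$, and fix $u_j$. By the parametric transversality theorem~\cite{Hir76}, $h_{u_i}(W^u_i(a))$ is transverse to $h_{u_j}(W^s_j(b))$ for almost all small $u_i$. There are finitely many such conditions, so Fubini's theorem gives the claim. Assumption \ref{as:1} and the conditions for $i=j$ are invariant under diffeomorphisms.

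(iii) Let $\tau,\delta,r$ be given. Restrict each connection of the chain to a long interval $[-\ell,\ell]$. During one additional unit of time at each end, steer it so that it begins and ends exactly at its equilibria. The required uncertainty tends to zero as $\ell\to\infty$.

Along the nontransverse connection, the tangent line of $W^u_i(a)$ lies in the tangent hyperplane of $W^s_j(b)$. At time $-\ell$ this line is close to the unstable eigenspace at $a$, and at time $\ell$ this hyperplane is close to the stable eigenspace at $b$. Add a unit of rest at $a$ and at $b$, and use \refeqn{bump} there with a small $B$. For large $\ell$, we can thereby arrange, with an admissible uncertainty, that the linearized flow $\Gamma$ from $a$ to $b$ maps the unstable eigenspace exactly into the stable one.

Now insert rests of lengths $T_a$ at $a$ and $T_b$ at $b$, just before and after this passage. Let $A_a,A_b$ be the linearizations there. For positive $\mu_a'<\mu_a$ and $\mu_b'<\mu_b$,
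\begin{align*}
\|e^{A_bT_b}\Gamma e^{A_aT_a}\|=O(e^{\lambda_aT_a-\mu_b'T_b}+e^{\lambda_bT_b-\mu_a'T_a}).
\end{align*}
Choose them such that $\lambda_a\lambda_b<\mu_a'\mu_b'$, and let $T_a,T_b\to\infty$ with a fixed ratio $T_a/T_b\in(\lambda_b/\mu_a',\mu_b'/\lambda_a)$. The right side tends to zero, while the remaining factors of the monodromy matrix are fixed. So the periodic solution becomes exponentially stable. All durations exceed $\tau$ if $\ell>\tau$. Ending a maneuver in the middle of the rest at $b\neq p_j$ produces a miss, with a tolerance independent of $\tau,\delta,r$.

\subsection{Proof of Proposition \ref{prop:one}}\label{app:one}

The closed loop system is $\dot R=R\hat\Omega$ and
\begin{align}
J\dot\Omega&=J\Omega\times\Omega-k_Re_R-k_\Omega\Omega-z,\label{eqn:cl1}\\
\dot z&=k_I(\Omega+ce_R).\label{eqn:cl2}
\end{align}
Its equilibria are the target and the compact surface $Z=\{\Psi=2,\ \Omega=z=0\}$. A variation $R\hat\eta$ of $R$ changes $\Psi$ by $e_R\cdot\eta$ and $e_R$ by $H\eta$, where
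\begin{align*}
H=\tfrac12(\trs{R_d^TR}I-R^TR_d).
\end{align*}
We have $\|e_R\|\leq1$, $\|H\|\leq1$, and $\trs{H}=3-2\Psi$. At the target $H=I$, and at $R=R_d\exp(\pi\hat s)$ we have $H=-ss^T$.

We use the Lyapunov function of~\cite{GooLee13},
\begin{align}
V=\tfrac12\Omega\cdot J\Omega+k_R\Psi+c\,e_R\cdot J\Omega+\frac{\|z\|^2}{2k_I}.\label{eqn:V}
\end{align}
Its sublevel sets are compact, and
\begin{align*}
\dot V\leq-(k_\Omega-2c\lambda_M)\|\Omega\|^2+ck_\Omega\|e_R\|\|\Omega\|-ck_R\|e_R\|^2 .
\end{align*}
By \refeqn{gain}, the right side is negative definite in $(e_R,\Omega)$. If $V$ is constant on an interval, then $e_R=\Omega=0$ there, and $z=0$ by \refeqn{cl1}. So $V$ strictly decreases along nonconstant solutions.

The same argument applies to the quadratic part of $V$ along the linearization at an equilibrium. At a point of $Z$, we omit the two components of $\eta$ normal to $s$, which contribute two zero eigenvalues. By the inertia theorem~\cite{Wim74}, the remaining linearization has no imaginary eigenvalue, and its number of unstable eigenvalues equals the number of negative squares of the quadratic part.

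Condition \refeqn{gain} implies $c^2\lambda_M<k_R$. So the quadratic part is positive definite at the target, which is therefore exponentially stable. This proves Assumption \ref{as:1}. At a point of $Z$, it is positive definite in $(\Omega,z)$ and negative in $s\cdot\eta$. So there is exactly one eigenvalue with positive real part. It is real and continuous on $Z$, and we choose $\alpha>0$ below its minimum.

A connection approaches $Z$ in forward time, and $V\leq2k_R$ at all equilibria, with equality on $Z$. So $V$ is constant along it, and it is an equilibrium in $Z$. No eigenvalue there has real part $\alpha$. Thus (a) and (b) of Proposition \ref{prop:test} hold for $N=1$. Almost global stability follows from Proposition \ref{prop:main}.

\subsection{Proof of Proposition \ref{prop:bad}}\label{app:bad}

Choose the body-fixed frame such that $J=\mathrm{diag}[J_1,J_2,J_3]$ and $s=e_1$, and let $\kappa=\lambda_M/J_1$. For a parameter $k$, set
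\begin{align*}
k_R=(k-1)J_1,\quad k_\Omega=4J_1,\quad k_I=kJ_1,\quad c=6/k .
\end{align*}
Condition \refeqn{gain} reduces to $(k-1)(k-3\kappa)>6$, which holds for $k\geq3\kappa+2$. Let mode 2 use such a value $k_2$, and let mode 1 use $k_1=k_2+12$.

At $(R_d\exp(\pi\hat e_1),0,0)$, we have $H=-e_1e_1^T$, and the linearization splits by axes. For $l=2,3$,
\begin{align*}
\dot\eta_l=\Omega_l,\quad J_l\dot\Omega_l=-4J_1\Omega_l-z_l,\quad\dot z_l=kJ_1\Omega_l .
\end{align*}
The $(\Omega_l,z_l)$ block is Hurwitz in both modes, so its monodromy matrix tends to zero as $T\to\infty$. The coordinates $\eta_2,\eta_3$ are tangent to $Z$.

The variables $(\eta_1,\Omega_1,z_1/J_1)$ are governed by
\begin{align*}
A(k)=\begin{bmatrix}0&1&0\\k-1&-4&-1\\-6&k&0\end{bmatrix}.
\end{align*}
Its characteristic polynomial is $f(\mu)=(\mu-1)(\mu+2)(\mu+3)$ for every $k$. The right and left eigenvectors for a root $\mu$ are
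\begin{align*}
v_k(\mu)&=[1,\ \mu,\ k-6/\mu]^T,\\
u_k(\mu)&=[\mu^2+4\mu+k,\ \mu,\ -1]^T .
\end{align*}
For roots $\mu,\nu$, direct substitution gives
\begin{align}
u_{k'}(\nu)\cdot v_k(\mu)=k'-k+\begin{cases}f'(\mu)&\text{if }\nu=\mu,\\0&\text{if }\nu\neq\mu.\end{cases}\label{eqn:pair}
\end{align}
Since $f'(1)=12$, we have $u_{k_2}(1)\cdot v_{k_1}(1)=0$. That is, the unstable eigenvector of mode 1 lies in the stable subspace of mode 2. The spectral expansion of $e^{A(k_2)T}e^{A(k_1)T}$ is a sum of fixed matrices multiplied by $e^{(\mu+\nu)T}$, and the term with $\mu=\nu=1$ vanishes. All other terms are $O(e^{-T})$.

The period map fixes $Z$ pointwise. We have shown that, for large $T$, its derivative normal to $Z$ has spectral radius less than one at the chosen point. Take local coordinates $(y,n)$ with $Z=\{n=0\}$, and an adapted norm. Near that point, the image $(y^+,n^+)$ satisfies
\begin{align*}
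\|n^+\|\leq\vartheta\|n\|,\qquad\|y^+-y\|=O(\|n\|),
\end{align*}
for some $\vartheta<1$. So all orbits starting close enough stay in the chart and converge to points of $Z$. These are equilibria of both modes, so the solutions also converge between switching times.

\subsection{Proof of Proposition \ref{prop:cmd}}\label{app:cmd}

For $k_R=ck_\Omega$, condition \refeqn{gain} holds when $8c\lambda_M<3k_\Omega$. Let $\Psi_i$ and $V_i$ correspond to the command $R_i$. As $V_i=2k_R$ at the undesired equilibria, $\{V_i<2k_R\}\subset\mathcal B_i$. If $\Psi(R_i,R_j)<2$, then $V_j(p_i)<2k_R$, and $p_i\in\mathcal B_j$. If $\Psi(R_i,R_j)=2$, then $p_i$ is an undesired equilibrium of mode $j$. So the stated condition is equivalent to compatibility, and it is necessary by Proposition \ref{prop:main}.

Assume that it holds. We show that the modes are not trapping. Below, the constants $C_1,\ldots,C_4$ and those in $O(\cdot)$ depend only on $J,k_\Omega,k_I$. We take $c$ small in terms of them, and $\delta\leq c^2$.

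\setcounter{paragraph}{0}
\paragraph{An Invariant Set}
Let $y=(\Omega,z)$. From \refeqn{cl1} and \refeqn{cl2}, $\dot y=Ay+O(c+\|y\|^2)$, where $A$ is Hurwitz and independent of $c$ and of the mode. Choose a quadratic norm $\|\cdot\|_*$ and $a>0$ such that $\langle Ay,y\rangle_*\leq-2a\|y\|_*^2$. Then
\begin{align*}
\tfrac{d}{dt}\|y\|_*\leq-2a\|y\|_*+C_1(c+\|y\|_*^2).
\end{align*}
So the compact set $\mathcal Y=\{\|y\|_*\leq C_2c\}$, with $C_2=2C_1/a$, is forward invariant for \refeqn{sys}. Its interior contains all equilibria. Hence, for slow switching, every periodic solution starting in a given compact set lies in $\mathcal Y$.

Suppose that such a solution misses a maneuver. Then it is free at all switching times. On $\mathcal Y$, we have $V_i=ck_\Omega\Psi_i+O(c^2)$ by \refeqn{V}, so $\mathcal Y\cap\{\Psi_i\leq7/4\}$ is a compact subset of $\mathcal B_i$. It follows that there is $T_0$, independent of $\tau$, such that $\Psi_{\sigma(t)}>7/4$ except possibly during the last $T_0$ units of each maneuver.

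\paragraph{Instability}
Let $(\eta,\tilde y)$ be a variation, with $\tilde y=(\tilde\Omega,\tilde z)$, and let $\zeta=\eta-\tilde z/k_I$. For $\Delta=0$, we have $\dot\eta=-\hat\Omega\eta+\tilde\Omega$. Because the integral term contains the angular velocity, $\tilde\Omega$ cancels in
\begin{align}
\dot\zeta=-(\hat\Omega+cH)(\zeta+\tilde z/k_I).\label{eqn:zeta}
\end{align}
The uncertainty adds $O(c^2)(\|\zeta\|+\|\tilde y\|)$ to this and to the equation for $\tilde y$. Since $\Omega=O(c)$,
\begin{align*}
\tfrac{d}{dt}\|\tilde y\|_*&\leq-a\|\tilde y\|_*+C_3c\|\zeta\|,\\
\|\dot\zeta\|&\leq C_3c(\|\zeta\|+\|\tilde y\|_*).
\end{align*}
So the cone $\|\tilde y\|_*\leq C_4c\|\zeta\|$, with $C_4=2C_3/a$, is forward invariant for small $c$.

The variations that start with $\tilde y=0$ therefore form a graph $\tilde y=S(t)\zeta$ with $S=O(c)$. Let $\mathcal D(t)$ be the determinant of the map $\zeta(0)\mapsto\zeta(t)$ on this graph. From \refeqn{zeta} and $\trs{\hat\Omega}=0$,
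\begin{align*}
\dot{\mathcal D}/\mathcal D=c\,(2\Psi_{\sigma(t)}-3)+O(c^2).
\end{align*}
This is at least $c/4$ when $\Psi_{\sigma(t)}>7/4$, and it is always at least $-4c$. For $\tau>17T_0$, the determinant increases over every maneuver. So the periodic solution cannot have all of its multipliers in the open unit disk. The modes are not trapping, and Proposition \ref{prop:main} shows that they are exponentially safe.

\begin{thebibliography}{99}

\bibitem{Gil11} J. Gillula, G. Hoffmann, H. Huang, M. Vitus, and C. Tomlin, ``Applications of hybrid reachability analysis to robotic aerial vehicles,'' \emph{Int. J. Robotics Research}, vol. 30, 2011.

\bibitem{Bur99} R. Burridge, A. Rizzi, and D. Koditschek, ``Sequential composition of dynamically dexterous robot behaviors,'' \emph{Int. J. Robotics Research}, vol. 18, 1999.

\bibitem{Mor96} A. S. Morse, ``Supervisory control of families of linear set-point controllers, Part 1: Exact matching,'' \emph{IEEE Trans. Automatic Control}, vol. 41, 1996.

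\bibitem{Lib03} D. Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{AlpBas10} T. Alpcan and T. Ba\c{s}ar, ``A stability result for switched systems with multiple equilibria,'' \emph{Dyn. Contin. Discrete Impuls. Syst. Ser. A}, vol. 17, 2010.

\bibitem{VeePou19} S. Veer and I. Poulakakis, ``Safe adaptive switching among dynamical movement primitives: Application to 3D limit-cycle walkers,'' arXiv:1810.00527.

\bibitem{Miz25} M. Mizzoni, P. van Goor, B. Bazzana, and A. Franchi, ``Switching among feedback-linearizing output sets (melds): Dwell-time and compatibility guarantees,'' arXiv:2510.17448.

\bibitem{BhaBer00} S. Bhat and D. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol. 39, 2000.

\bibitem{LeeLeo10} T. Lee, M. Leok, and N. H. McClamroch, ``Control of complex maneuvers for a quadrotor UAV using geometric methods on SE(3),'' arXiv:1003.2005.

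\bibitem{WelKum24} J. Welde and V. Kumar, ``Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds,'' arXiv:2403.04900.

\bibitem{GooLee13} F. Goodarzi, D. Lee, and T. Lee, ``Geometric nonlinear PID control of a quadrotor UAV on SE(3),'' in \emph{Proc. European Control Conference}, 2013, pp. 3845--3850, arXiv:1304.6765.

\bibitem{Kar20} \"O. Karabacak, A. K{\i}v{\i}lc{\i}m, and R. Wisniewski, ``Almost global stability of nonlinear switched systems with time-dependent switching,'' \emph{IEEE Trans. Automatic Control}, vol. 65, 2020.

\bibitem{Ran01} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems \& Control Letters}, vol. 42, 2001.

\bibitem{AngPra11} D. Angeli and L. Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Trans. Automatic Control}, vol. 56, 2011.

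\bibitem{WelKva23} J. Welde, M. Kvalheim, and V. Kumar, ``A compositional approach to certifying almost global asymptotic stability of cascade systems,'' \emph{IEEE Control Systems Letters}, vol. 7, 2023.

\bibitem{Yom87} Y. Yomdin, ``Volume growth and entropy,'' \emph{Israel J. Math.}, vol. 57, 1987.

\bibitem{Koz98} O. Kozlovski, ``An integral formula for topological entropy of $C^\infty$ maps,'' \emph{Ergodic Theory Dynam. Systems}, vol. 18, 1998.

\bibitem{Fra71} J. Franks, ``Necessary conditions for stability of diffeomorphisms,'' \emph{Trans. Amer. Math. Soc.}, vol. 158, 1971.

\bibitem{Man82} R. Ma\~n\'e, ``An ergodic closing lemma,'' \emph{Ann. of Math.}, vol. 116, 1982.

\bibitem{SacSel74} R. Sacker and G. Sell, ``Existence of dichotomies and invariant splittings for linear differential systems I,'' \emph{J. Differential Equations}, vol. 15, 1974.

\bibitem{Man77} R. Ma\~n\'e, ``Quasi-Anosov diffeomorphisms and hyperbolic manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 229, 1977.

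\bibitem{GavShi72} N. Gavrilov and L. Shilnikov, ``On three-dimensional dynamical systems close to systems with a structurally unstable homoclinic curve I,'' \emph{Math. USSR-Sbornik}, vol. 17, 1972.

\bibitem{New74} S. Newhouse, ``Diffeomorphisms with infinitely many sinks,'' \emph{Topology}, vol. 13, 1974.

\bibitem{Wal82} P. Walters, \emph{An Introduction to Ergodic Theory}. Springer, 1982.

\bibitem{Hir76} M. Hirsch, \emph{Differential Topology}. Springer, 1976.

\bibitem{Wim74} H. Wimmer, ``Inertia theorems for matrices, controllability, and linear vibrations,'' \emph{Linear Algebra Appl.}, vol. 8, 1974.

\end{thebibliography}

\end{document}
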